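\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Wall}{\W^{1,\dots,n}}
\newcommand{\Wm}[1]{\W^{\backslash #1}}
\newcommand{\p}{\bm{p}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof that Pairwise Multi-Marginal Optimal Transport\\ Defines a Generalized Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise multi-marginal optimal transport (MMOT) compares $n$ distributions by coupling them so that the sum of their pairwise transport costs is smallest. Mi, Sheikholeslami, and Bento proved that it is a generalized metric, and that the constant in its generalized triangle inequality is at least $1$, at least $(n-1)/5$ for $n>7$, and at most $n-1$. Their proof matches terms using two purpose-built hash functions. Here, we replace that argument with one gluing of two optimal couplings, followed by two lines of triangle inequalities. The new proof treats all $n\geq2$ and all exponents $\ell\geq1$ at once, and gives the larger constant $n/2$. As a complement, we show that the best constant valid for the whole family of pairwise MMOTs is exactly $n-1-(n-2)^2/(n^2+n-4)$.
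\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\p^1$ and $\p^2$ be distributions on a metric space $(\Omega,d)$, and let $\ell\geq1$. Their \emph{Wasserstein distance} (WD) is
\begin{equation}\label{eq:wd}
\inf\ \big(\E\, d(X_1,X_2)^\ell\big)^{1/\ell},\qquad\text{subject to: } X_1\sim\p^1,\ X_2\sim\p^2.
\end{equation}
Its triangle inequality has a well-known short proof: glue two optimal couplings along their common marginal, and apply Minkowski's inequality \cite{AG}.

Multi-marginal optimal transport (MMOT) couples $n$ distributions at a time; see \cite{Pass} for a survey. Its \emph{pairwise} version is
\begin{equation}\label{eq:mmot}
\inf\sum_{1\leq i<j\leq n}\big(\E\, d(X_i,X_j)^\ell\big)^{1/\ell},\qquad\text{subject to: } X_i\sim\p^i,\ i=1,\dots,n.
\end{equation}
The main result of Mi, Sheikholeslami, and Bento \cite[Theorems 3 and 4]{MSB} is that \eqref{eq:mmot} is a generalized metric in the sense of Kiss, Marichal, and Teheux \cite{KMT}, with a constant $C(n)$ that grows linearly. More precisely, $C(n)=1$ is always valid, $C(n)$ can be taken larger than $(n-1)/5$ when $n>7$, and there are instances that force $C(n)\leq n-1$.

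The generalized triangle inequality bounds one $n$-way distance by a sum of $n$ others. The proof in \cite{MSB} builds couplings out of bivariate marginals taken from all $n$ optimal couplings on the right-hand side. It must then control how often each pairwise term is used. This takes one hash function for $C(n)=1$, and a second one for the linear bound. The collisions of the second are sorted into ten scenarios, twelve pairs of which are shown to be incompatible. We know of no other proof in the literature.

In this paper, we observe that \emph{any two} of the $n$ terms on the right-hand side already bound the left-hand side. This stronger statement is easier to prove. It involves only two optimal couplings, so the classical argument for the WD applies, and there are no terms to match.

The tools we use are not new. Gluing and Minkowski's inequality are also the starting point of \cite{MSB}. The closest precedent for our argument is the proof of \cite[Proposition 3.2]{KMT}, which establishes a two-term bound for the Fermat distance $\min_x\sum_i d(x_i,x)$ among points of a metric space. That result does not cover \eqref{eq:mmot}. Kiss and Marichal \cite{KM} study such bounds abstractly, under the name of partial simplex inequalities. The passage from two terms to the constant $n/2$, and the example showing $C(n)\leq n-1$, are cases of their Propositions 3.9 and 2.3; we repeat both short arguments. Other related work concerns couplings that are nearly optimal for every pair \cite{AS,LA}, and the metric properties of barycentric MMOT on the real line and of its sliced version \cite{Cohen}.

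Section \ref{sec:def} fixes the notation, and Section \ref{sec:results} states the results. Section \ref{sec:proof} contains the complete proof of the theorem of \cite{MSB}, with $C(n)=n/2$. Appendix \ref{app:best} determines the best constant, and is not needed for that proof.

\section{Definitions and setup}\label{sec:def}

\noindent\textbf{Probability spaces.} We fix an integer $n\geq2$ and a real $\ell\geq1$, and write $[k]\triangleq\{1,\dots,k\}$. As in \cite{MSB}, each $\p^i$ is a mass function that is positive on a finite sample space $\Omega^i\subseteq\Omega$. In particular, $\p^i=\p^j$ entails $\Omega^i=\Omega^j$. A \emph{coupling} of $\p^1,\dots,\p^n$ is a tuple of jointly distributed random points $X_i\sim\p^i$. We use the classical gluing lemma in the following form.

\begin{lemma}[Gluing]\label{lem:glue}
Let $(Z,U)$ and $(Z',V)$ be random pairs with finitely many values, where $Z$ and $Z'$ have the same mass function $\p$. The two pairs can be realized on one probability space so that $Z=Z'$.
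\end{lemma}
\begin{proof}
Let $\bm q$ and $\bm r$ be the mass functions of the two pairs. For $\p(z)>0$, give $(z,u,v)$ the mass $\bm q(z,u)\bm r(z,v)/\p(z)$. Summing over $v$ returns $\bm q$, and summing over $u$ returns $\bm r$.
\end{proof}

\noindent\textbf{Distances and metrics.} Let $d$ be a metric on $\Omega$. For jointly distributed random points, define
\[
\rho(X,Y)\triangleq\big(\E\,d(X,Y)^\ell\big)^{1/\ell},
\qquad
c(X_1,\dots,X_n)\triangleq\sum_{1\leq i<j\leq n}\rho(X_i,X_j).
\]
The function $\rho$ is symmetric. By the triangle inequality for $d$ and Minkowski's inequality,
\begin{equation}\label{eq:rho}
\rho(X,Y)\leq\rho(X,Z)+\rho(Z,Y).
\end{equation}

\begin{definition}[Pairwise MMOT distance {\cite{MSB}}]\label{def:mmot}
$\W(\p^1,\dots,\p^n)$ is the minimum of $c(X_1,\dots,X_n)$ over all couplings of $\p^1,\dots,\p^n$.
\end{definition}

The minimum exists because $c$ is a continuous function of the joint mass function, which ranges over a nonempty compact polytope. Given $\p^1,\dots,\p^{n+1}$ and $r\in[n]$, we write
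\[
\Wall\triangleq\W(\p^1,\dots,\p^n),\qquad
\Wm{r}\triangleq\W(\p^1,\dots,\p^{r-1},\p^{r+1},\dots,\p^{n+1}).
\]

\begin{definition}[Generalized metric {\cite{KMT,MSB}}]\label{def:metric}
$\W$ is an \emph{$(n,C(n))$-metric} if it is non-negative, is invariant under permutations of its arguments, vanishes exactly when all its arguments are equal, and satisfies, for all $\p^1,\dots,\p^{n+1}$, the generalized triangle inequality
\begin{equation}\label{eq:gti}
C(n)\,\Wall\leq\sum_{r=1}^n\Wm{r}.
\end{equation}
\end{definition}

\begin{remark}
In \cite[Definition 2]{MSB}, a metric is a family of functions $d^{i,j}$ on $\Omega^i\times\Omega^j$ that jointly satisfy the metric axioms. Our setup covers this. If $x\in\Omega^i\cap\Omega^k$ and $y\in\Omega^j$, then $d^{i,j}(x,y)\leq d^{i,k}(x,x)+d^{k,j}(x,y)=d^{k,j}(x,y)$, and exchanging $i$ and $k$ gives equality. By symmetry, $d^{i,j}(x,y)$ does not depend on $j$ either. Hence the $d^{i,j}$ are restrictions of one metric on $\bigcup_i\Omega^i$.
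\end{remark}

\section{Main results}\label{sec:results}

\subsection{Two terms suffice in the generalized triangle inequality}

\begin{theorem}[Two-term inequality]\label{th:two}
For all $\p^1,\dots,\p^{n+1}$ and all distinct $r,s\in[n]$,
\[
\Wall\leq\Wm{r}+\Wm{s}.
\]
\end{theorem}

\begin{theorem}\label{th:main}
For every metric $d$, every $n\geq2$, and every $\ell\geq1$, the pairwise MMOT distance is an $(n,n/2)$-metric. If $\Omega$ has at least two points, there are mass functions for which \eqref{eq:gti} forces $C(n)\leq n-1$.
\end{theorem}

Both theorems are proved in Section \ref{sec:proof}. Since $n/2\geq1$ and $n/2>(n-1)/5$, Theorem \ref{th:main} contains Theorems 3 and 4 of \cite{MSB}, without the restriction $n>7$.

\subsection{The best constant lies between $n-2$ and $n-1$}

Averaging the construction behind Theorem \ref{th:two} over all ways to glue closes the remaining gap.

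\begin{theorem}\label{th:best}
For every $n\geq2$ and $\ell\geq1$, the largest constant for which \eqref{eq:gti} holds for all metrics and all mass functions is
\[
C^*(n)=\frac{n(n^2-n-1)}{n^2+n-4}=n-1-\frac{(n-2)^2}{n^2+n-4}.
\]
\end{theorem}

We prove this in Appendix \ref{app:best}.

\begin{remark}
The sum of the $\binom n2$ separate WDs has best constant $n-1$, by \cite[Example 2.4]{KMT}. Requiring one joint coupling therefore lowers the constant for every $n\geq3$, but always by less than one. For example, $C^*(3)=15/8$.
\end{remark}

\section{Proof of the generalized metric properties for all $n$ and $\ell$}\label{sec:proof}

\subsection{Proof of Theorem \ref{th:two}}

Since $c$ is symmetric, so is $\W$, and we may assume that $r=1$ and $s=2$. Take optimal couplings
\[
(Z,X_2,X_3,\dots,X_n)\ \text{ for }\Wm{1},
\qquad
(Y_1,Z,Y_3,\dots,Y_n)\ \text{ for }\Wm{2},
\]
where $X_i,Y_i\sim\p^i$ and $Z\sim\p^{n+1}$. Lemma \ref{lem:glue} lets us use the same $Z$ in both.

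Replacing $Z$ by $Y_1$ in the first tuple gives a coupling of $\p^1,\dots,\p^n$. The replacement affects $n-1$ terms of $c$, and by \eqref{eq:rho} each grows by at most $\rho(Y_1,Z)$. Hence
\begin{equation}\label{eq:step1}
\Wall\leq c(Y_1,X_2,\dots,X_n)\leq\Wm{1}+(n-1)\,\rho(Y_1,Z).
\end{equation}
The second tuple pays for this increase. Indeed, by \eqref{eq:rho} again,
\begin{equation}\label{eq:step2}
(n-1)\,\rho(Y_1,Z)\leq\rho(Y_1,Z)+\sum_{j=3}^n\big(\rho(Y_1,Y_j)+\rho(Y_j,Z)\big)\leq\Wm{2},
\end{equation}
because the terms in the middle are distinct terms of $c(Y_1,Z,Y_3,\dots,Y_n)$. \qed

\begin{remark}
For $n=2$, this is the usual proof for the WD. It does not conflict with \cite[Theorem 1]{MSB}, which shows that three couplings cannot always be glued along all their common coordinates. We glue two couplings along one coordinate, and never ask that $X_j=Y_j$.
\end{remark}

\subsection{Proof of Theorem \ref{th:main}}

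\noindent\textbf{Non-negativity and symmetry.} $\W$ inherits both from $c$.

\medskip
\noindent\textbf{Identity.} The minimum in Definition \ref{def:mmot} is zero if and only if some coupling has $X_1=\dots=X_n$ almost surely. Such a coupling exists if and only if $\p^1=\dots=\p^n$.

\medskip
\noindent\textbf{Generalized triangle inequality.} Apply Theorem \ref{th:two} to the two smallest of $\Wm{1},\dots,\Wm{n}$. Their sum is at most $\frac2n\sum_{r=1}^n\Wm{r}$, which gives \eqref{eq:gti} with $C(n)=n/2$.

\medskip
\noindent\textbf{Upper bound on $C(n)$.} Take $\p^1\neq\p^2=\dots=\p^{n+1}$, e.g.\ two different point masses. Then $\Wm{1}=0$, and $\Wm{r}=\Wall>0$ for $2\leq r\leq n$. Thus \eqref{eq:gti} reads $C(n)\leq n-1$. \qed

\section{Discussion and future work}

The generalized metric properties of pairwise MMOT need the same two tools as the metric properties of the WD. The pairwise form of the cost enters through two facts: moving one argument by $\delta$ raises the cost by at most $(n-1)\delta$, and a tuple with two arguments at distance $\delta$ costs at least $(n-1)\delta$. These are \eqref{eq:step1} and \eqref{eq:step2}.

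Theorem \ref{th:best} settles the constant for the family as a whole, but the metric that attains it is built from a graph with no short cycles. We do not know the best constant for specific ground spaces such as the Euclidean plane, which is the setting of the clustering experiments in \cite{MSB}. By our results, it lies between $C^*(n)$ and $n-1$.

\appendix

\section{Proof of Theorem \ref{th:best}}\label{app:best}

For $n=2$, Theorem \ref{th:main} gives $C^*(2)=1$. Assume that $n\geq3$, and put
\[
m\triangleq\binom{n-1}{2},\qquad t\triangleq2n-3,
\qquad\text{so that}\qquad
\frac{n(n^2-n-1)}{n^2+n-4}=n\,\frac{m+t/2}{m+t}.
\]

\subsection{Proof of lower bound on $C^*(n)$}

We average over the choice of the two couplings and of the coordinate along which they are glued. Similar averages are used for Fermat distances in \cite[Proposition 3.4]{KMT}, and for the choice of a reference marginal in \cite{AS}.

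For each $r\in[n]$, fix an optimal coupling $X^r=(X^r_i)_{i\in[n+1]\setminus\{r\}}$ for $\Wm{r}$, and let $w^r_{i,j}\triangleq\rho(X^r_i,X^r_j)$. Note that $w^r_{i,i}=0$. Let $a$ be the average of $w^r_{i,n+1}$ over distinct $r,i\in[n]$, and let $b$ be the average of $w^r_{i,j}$ over distinct $r,i,j\in[n]$. Then
\begin{equation}\label{eq:mean}
\frac1n\sum_{r=1}^n\Wm{r}=mb+(n-1)a.
\end{equation}

Take distinct $r,s\in[n]$ and $k\in[n+1]\setminus\{r,s\}$. Glue $X^r$ and $X^s$ so that $X^r_k=X^s_k$. The points $X^r_i$, $i\in[n]\setminus\{r\}$, together with $X^s_r$, form a coupling of $\p^1,\dots,\p^n$. By \eqref{eq:rho}, $\rho(X^r_i,X^s_r)\leq w^r_{i,k}+w^s_{k,r}$. Therefore
\begin{equation}\label{eq:general}
\Wall\leq\sum_{\substack{i,j\in[n]\setminus\{r\}\\ i<j}}w^r_{i,j}
+\sum_{i\in[n]\setminus\{r\}}w^r_{i,k}+(n-1)\,w^s_{k,r}.
\end{equation}
Average \eqref{eq:general} first over all choices with $k=n+1$, and then over all choices with $k\in[n]$. This gives, respectively,
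\[
\Wall\leq mb+2(n-1)a,
\qquad
\Wall\leq mb+(n-2)b+(n-1)b=(m+t)b.
\]
Using these two bounds in turn in \eqref{eq:mean}, we get
\[
\frac1n\sum_{r=1}^n\Wm{r}\geq\frac{\Wall+mb}{2}\geq\frac{m+t/2}{m+t}\,\Wall .
\]

\subsection{Proof of upper bound on $C^*(n)$}

It suffices to construct an instance with
\begin{equation}\label{eq:goal}
\Wm{r}\leq m+t/2\quad\text{for all } r\in[n],
\qquad\text{and}\qquad
\Wall\geq m+t.
\end{equation}

\begin{lemma}\label{lem:graph}
There is a finite graph $H$ with no cycle of length at most $8$, whose vertices are partitioned into nonempty sets $\Omega^1,\dots,\Omega^{n+1},B^1,\dots,B^n$ of equal size, and whose edges consist of one perfect matching between $\Omega^i$ and $B^r$ for each $i\in[n+1]$ and $r\in[n]$ with $i\neq r$.
\end{lemma}
\begin{proof}
Start with all the sets being singletons. This graph is bipartite, so its girth (the length of a shortest cycle) is at least $4$. We apply twice a standard construction that at least doubles the girth; see e.g.\ \cite[Proposition 10]{EH}.

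Given a graph $(V,E)$, take the vertex set $V\times\{0,1\}^E$. For each edge $e=uv$, join $(u,g)$ to $(v,g')$ whenever $g$ and $g'$ differ exactly in coordinate $e$. This replaces each edge by a perfect matching, and so preserves the required structure. A cycle in the new graph projects to a closed walk that never uses an edge twice in a row, so the edges of the walk contain a cycle. The walk uses each of its edges at least twice, because $g$ must return to its initial value. Thus the girth at least doubles, and after two steps it is at least $16$.
\end{proof}

\noindent\textbf{The instance.} Let $\Omega=\bigcup_i\Omega^i$, and let $\p^i$ be uniform on $\Omega^i$. Call two distinct points of $\Omega$ \emph{linked} if they have a common neighbor in $H$. Give a link the length
\[
\alpha\triangleq\frac{t}{2(n-1)}\in[3/4,1)
\]
if one of its ends is in $\Omega^{n+1}$, and the length $1$ otherwise. Let $d(x,y)$ be the smaller of $2$ and the length of a shortest chain of links from $x$ to $y$, with $d(x,y)=2$ if there is no chain. This is a metric.

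The $n$ neighbors of a uniformly random vertex of $B^r$ form a coupling of the $\p^i$ with $i\neq r$, and they are pairwise linked. Hence $\Wm{r}\leq m+(n-1)\alpha=m+t/2$, which is the first half of \eqref{eq:goal}.

\medskip
\noindent\textbf{The cost of a tuple.} Since $\rho(X,Y)\geq\E\,d(X,Y)$, the second half of \eqref{eq:goal} follows if every $(x_1,\dots,x_n)\in\Omega^1\times\dots\times\Omega^n$ has $\sum_{i<j}d(x_i,x_j)\geq m+t$. As $m+t=\binom n2+n-2$, we must show that
\begin{equation}\label{eq:excess}
\sum_{1\leq i<j\leq n}\big(d(x_i,x_j)-1\big)\geq n-2.
\end{equation}
A chain of three or more links is longer than $2$, and $2\alpha-1=\frac{n-2}{n-1}$. Therefore, for $i\neq j$,
\[
d(x_i,x_j)-1=
\begin{cases}
0 & \text{if $x_i$ and $x_j$ are linked,}\\
\frac{n-2}{n-1} & \text{if they are unlinked and some point of $\Omega^{n+1}$ is linked to both,}\\
1 & \text{otherwise.}
\end{cases}
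\]
By Lemma \ref{lem:graph}, two vertices of $H$ are joined by at most one path of length at most $4$. This has two consequences.
\begin{enumerate}
\item \emph{Some pair $x_i,x_j$ is unlinked.} Suppose not, and let $v\in B^r$ be a common neighbor of $x_1$ and $x_2$. Then $r\notin\{1,2\}$, and $v$ is not adjacent to $x_r$. The links from $x_1$ to $x_r$ and from $x_r$ to $x_2$ give a walk of length $4$ in $H$ that avoids $v$. It contains a second path from $x_1$ to $x_2$, a contradiction.
\item \emph{If $x_i,x_j$ are unlinked, then at most one point of $\Omega$ is linked to both.} Indeed, any such point is the midpoint of a path of length $4$ from $x_i$ to $x_j$ in $H$.
\end{enumerate}
Fix an unlinked pair $x_i,x_j$. With at most one exception, each of the other $n-2$ points $x_k$ is unlinked to $x_i$ or to $x_j$. So there are at least $1+(n-3)=n-2$ unlinked pairs. If each of them contributes $1$ to \eqref{eq:excess}, we are done.

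Otherwise, choose the unlinked pair $x_i,x_j$ so that a point of $\Omega^{n+1}$ is linked to both. Now no $x_k$ can be an exception. Hence there are at least $n-1$ unlinked pairs, each contributing at least $\frac{n-2}{n-1}$. This proves \eqref{eq:excess}, and with it Theorem \ref{th:best}. \qed

\end{document}
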